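# On the Over-parameterization Threshold of Q-Learning with Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Over-parameterization in Reinforcement Learning (RL) is measured by the ratio between the number of parameters $N$ and the number $m$ of visited states or state-action pairs. Once $N\ge m$, the Bellman equation can be interpolated, but Q-learning can still diverge. For Gaussian random features, the known guarantee that covers every Markov Decision Process (MDP) requires $N\gtrsim m^2$. We determine the width that is actually needed. Let $\kappa$ be the ratio of the largest to the smallest sampling probability. We prove that $N=\tilde O\big(m\min(\kappa,m)(1-\gamma)^{-3}\big)$ features suffice: on any MDP, with high probability, unmodified Q-learning converges to $Q^*$ from every initialization. We then construct MDPs, with horizon an arbitrarily small power of $m$, which show that the exponents of $m$ and $\kappa$ are optimal for the stability of the mean flow. With balanced data, convergence holds at widths where the linear dynamics of some policies are unstable. The main tool is a small-gain theorem for a Wishart matrix in feedback with an arbitrary map that is Lipschitz in the maximum norm.

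## 1 Introduction

Q-learning converges when its values are stored in a table, and it can diverge when they are represented by features (Baird, 1995). Large models should be closer to a table. How large they must be is not understood.

Brellmann et al. (2024) studied model size for on-policy evaluation with LSTD and random features. They found that the relevant quantity is the *model complexity* $N/m$, where $m$ counts distinct visited states, and that the transition occurs at $N/m=1$. They left off-policy data and Q-learning as open directions.

These directions raise a different question. For $N\ge m$ the fixed point is exactly $Q^*$, and the issue is whether the algorithm reaches it. An update at one state-action pair changes every other value by about $N^{-1/2}$. These changes add up to $\sqrt{m/N}$ if their signs are random, and to $m/\sqrt N$ if they are aligned. The greedy policy depends on the features through the whole past trajectory, so it may produce such an alignment. We show that the imbalance $\kappa$ of the data determines how much alignment it can sustain.

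**Contributions.**

1. We prove that Q-learning with Gaussian random features converges globally on any MDP once $N/m\gtrsim\min(\kappa,m)(1-\gamma)^{-3}$, up to logarithms (Theorem 5.2). It needs no target network, regularization, projection or action gap.
2. We show that, under uniform sampling, some policies can have unstable linear dynamics until $N\asymp m^2$ (Proposition 5.3). No criterion that treats all policies simultaneously can therefore give our result.
3. We prove a lower bound with matching exponents (Theorem 5.4). The critical model complexity for control is $\min(\kappa,m)$.
4. We prove a random small-gain theorem that controls all approximate solutions of a nonlinear equation driven by a Wishart matrix (Theorem 5.1).

## 2 Related Work

**Random features in policy evaluation.** Ghavamzadeh et al. (2010) analyzed LSTD with Gaussian projections. Thomas (2022) studied the spectrum of off-policy TD with random features, and Brellmann et al. (2024) the Bellman error of LSTD. These works concern a fixed policy, and hence a linear operator.

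**Convergence of Q-learning.** The closest earlier result is Theorem 2 of Achiam et al. (2019). It gives a maximum-norm contraction when the kernel $K$ and the sampling distribution $d$ satisfy $(1+\gamma)\sum_{j\ne i}|K_{ij}|d_j\le(1-\gamma)K_{ii}d_i$. For Gaussian features this requires $N\gtrsim m^2/(1-\gamma)^2$, even when $d$ is uniform.

Melo et al. (2008) and Cai et al. (2019) assume inequalities that tie the behavior policy to the greedy policies. Sirignano & Spiliopoulos (2022) treat infinite width for small discount factors, and identify the non-diagonal kernel as the obstacle to larger ones. Lee & He (2020) and Lee & Lim (2026) use stability under arbitrary switching between policies. Meyn (2024) and Liu et al. (2025) prove boundedness under adaptive exploration. Che et al. (2024) obtain convergence in the over-parameterized regime by adding a target network.

**Proof techniques.** Removing one direction from a Gaussian matrix is the usual cavity argument; see Bolthausen (2014) for its use along a single trajectory. Foster & Rakhlin (2019) use shattering to control maps that are Lipschitz in the maximum norm. We combine these ideas in an induction on the failure probability, which covers all trajectories at once. Our lower bound imitates the refresh circuit of a dynamic memory, in the spirit of Siegelmann & Sontag (1995), who simulate machines with piecewise linear systems.

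## 3 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. For a matrix, $\|\cdot\|$ is the operator norm. The sub-Gaussian norm is $\|\cdot\|_{\psi_2}$. The letters $C,c$ denote positive absolute constants that may change from line to line. The least number of sets of diameter at most $\rho$ that cover $S$ is $\mathcal N(S,\rho)$.

**Markov Decision Processes.** We consider a finite MDP with $m$ state-action pairs $i=(s,a)$, bounded rewards, discount $\gamma\in[0,1)$ and horizon $H=1/(1-\gamma)$. Action sets may depend on the state. Episodes may terminate, so $\sum_sP(s|i)\le1$. The Bellman operator
$$(\mathcal TQ)_i=\bar r_i+\gamma\sum_sP(s|i)\max_aQ_{s,a}$$
has a unique fixed point $Q^*$.

## 4 System Model

**Random features.** The matrix $\Sigma\in\mathbb R^{N\times m}$ has independent Gaussian entries with mean $0$ and variance $1/N$. Its column $\Sigma_i$ is the feature vector of pair $i$, and $Q=\Sigma^T\theta$. Up to scaling, this is the model of Brellmann et al. (2024) with orthonormal inputs and a linear activation. We set
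$$K=\Sigma^T\Sigma=I+E.$$

**Q-learning.** Pairs $i_n$ are drawn independently from a positive distribution $d$, each with a reward $r_n$ and a next state $s_n'$. The update is
$$\theta_{n+1}=\theta_n+\alpha_n\Big(r_n+\gamma\max_a(\Sigma^T\theta_n)_{s'_n,a}-(\Sigma^T\theta_n)_{i_n}\Big)\Sigma_{i_n},\tag{1}$$
where the maximum is $0$ on termination. The step sizes $\alpha_n\in(0,1]$ are deterministic, with $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$. With $D=\operatorname{diag}(d)$, the *mean flow* is
$$\dot Q=KD(\mathcal TQ-Q).\tag{2}$$
The *imbalance* of the data is $\kappa=d_{\max}/d_{\min}$.

## 5 Analysis of Q-Learning with Random Features

### 5.1 A Random Small-Gain Theorem

In the coordinates $y=K^{-1}(Q-Q^*)$, equation (2) is tabular Q-learning perturbed by the signal $\xi=Ey$. The tabular response $y=Y(\xi)$ is Lipschitz in the maximum norm. We therefore study the loop $\xi=EY(\xi)$.

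Let $\mathcal I$ be a set of $n$ indices with weights $w_t\in(0,1]$, and let $T=1+\sum_tw_t^2$. Let $\mathcal B$ be the set of families $\xi=(\xi_t)_{t\in\mathcal I}$ of vectors in $\mathbb R^m$ with $\|\xi_t\|_\infty\le w_t$. We use the norm $\|\xi\|_\infty=\max_t\|\xi_t\|_\infty$.

**Theorem 5.1 (Random Small Gain).** *Let $L\ge1$, and let $Y_t:\mathcal B\to\mathbb R^m$ be deterministic maps with $Y_t(0)=0$ and*
$$\|Y_t(\xi)-Y_t(\xi')\|_\infty\le Lw_t\|\xi-\xi'\|_\infty .$$
*If $N\ge CL^2Tm\log^6(3mn/\delta)$, the following holds with probability at least $1-\delta$. Every $\xi\in\mathcal B$ with $\|\xi_t-EY_t(\xi)\|_2\le w_t$ for all $t$ satisfies $\|EY_t(\xi)\|_\infty\le w_t/4$ for all $t$.*

The proof is in Appendix A.

**Remark 1.** The norm of $E$ on $\ell_\infty$ is of order $m/\sqrt N$, so the deterministic small-gain argument needs $N\gtrsim L^2m^2$. The theorem says that the vectors attaining this norm do not arise in the loop.

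### 5.2 Convergence Above the Threshold

**Theorem 5.2 (Global Convergence).** *Fix an MDP, a sampling distribution and $\delta\in(0,1)$. Suppose that*
$$N\ge C\,H^3\,m\min(\kappa,m)\log^9(3mH/\delta).$$
*With probability at least $1-\delta$ over the features, every solution of (2) satisfies*
$$\|Q(t)-Q^*\|_\infty\le60H\,e^{-d_{\min}t/(4H)}\,\|Q(0)-Q^*\|_2\qquad(t\ge0).\tag{3}$$
*On the same event, for every $\theta_0$, the iterates (1) satisfy $\Sigma^T\theta_n\to Q^*$ almost surely.*

The proof is in Appendix B. The exponent in (3) is a quarter of the worst-case tabular rate.

**Remark 2.** For replay from a fixed dataset, with maxima restricted to observed actions, the theorem applies to the empirical MDP. Then $m$ is the number of distinct visited pairs and $\kappa$ is the ratio of the extreme visit counts. Dividing the update of pair $i$ by $md_i$ replaces $D$ with $I/m$. After this reweighting, $\tilde O(H^3m)$ features suffice for any dataset.

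For a deterministic policy $\pi$, let $P_\pi$ be its transition matrix on pairs. Where $\pi$ is greedy, (2) has Jacobian $-KD(I-\gamma P_\pi)$.

**Proposition 5.3 (Unstable Policies).** *Let $\gamma\ge1/2$, $Cm\le N\le m^2/C$ and $D=I/m$. There is an MDP for which, with probability at least $0.9$, some matrix $-KD(I-\gamma P_\pi)$ has a positive eigenvalue.*

The proof is in Appendix C.

**Remark 3.** For fixed $\gamma$, both results apply when $m\operatorname{polylog}m\le N\le m^2/C$. In this range Q-learning converges globally, although its linear pieces have no common Lyapunov function.

### 5.3 Divergence Below the Threshold

**Theorem 5.4 (Divergence).** *For every $\eta\in(0,1)$ there is $C_\eta$ with the following property. If $C_\eta m\le N\le m^{2-\eta}$, there are an MDP with $m$ pairs and zero rewards, and a sampling distribution, such that*
$$H\le(N/m)^\eta,\qquad\kappa\le(N/m)^{1+\eta},$$
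*and, with probability at least $0.9$, equation (2) has a solution for which $\|Q(t)\|_\infty$ grows exponentially.*

The proof is in Appendix D. The MDP is chosen before the features. Rarely sampled pairs store about $\kappa$ signs of block sums of $E$. These signs steer the greedy policy so that the interference adds up coherently and acts as an amplifier. Frequently sampled pairs use this amplification to rewrite the signs, one at a time, before they decay.

**Remark 4.** Let $\kappa\le m^\alpha$ and $N=m^\beta$, with $\alpha>0$ and $\beta>1$. Let $H$ be at most a sufficiently small power of $m$. For large $m$, every such problem is globally stable with high probability if $\beta>1+\min(\alpha,1)$. Some problem is unstable if $\beta<1+\min(\alpha,1)$.

**Remark 5.** The diverging solution starts from a point that depends on the features. By homogeneity, this point can be arbitrarily close to $Q^*=0$. Theorem 5.4 concerns the mean flow and does not assert divergence from a typical initialization.

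## 6 Conclusion

With Gaussian random features, Q-learning becomes globally stable on every MDP at model complexity $N/m\approx\min(\kappa,m)$. Balanced data need only mild over-parameterization, and very unbalanced data can need nearly quadratic width. We have not optimized the powers of $H$ and of the logarithm. The proof uses rotation invariance, so nonlinear activations and learned features remain open.

## A Proof of Theorem 5.1

We bound the metric entropy of the set of approximate solutions. The external results we use are stated in Appendix E. Set
$$\ell=\log(3mn/\delta),\qquad\epsilon=C_0\sqrt{m\ell/N},\qquad A=C_1T\ell^3 .$$
By Lemma E.1, we can fix $C_0\ge1$ so that $\Omega=\{\|E\|\le\epsilon\}$ has probability at least $1-\delta/2$. The constant $C_1\ge2$ is fixed in Lemma A.2, and no constant $C$ below depends on it. With a large enough constant in the theorem,
$$\epsilon L\sqrt A\,\ell\le c_0\tag{4}$$
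for an absolute constant $c_0$ as small as we wish.

For a subspace $V\subset\mathbb R^m$, let $\Pi_V$ be the orthogonal projection onto $V^\perp$. Define
$$S_V(r)=\big\{\xi\in\mathcal B:\ \|\Pi_V\xi_t-\Pi_VE\Pi_VY_t(\xi)\|_2\le rw_t\ \text{ for all }t\big\}.$$
This set depends on $\Sigma$ only through $\Sigma\Pi_V$. Let $\mathcal G(V,k)$ be the event that
$$\log\mathcal N(S_V(r),\rho)\le A\,(k+r^2/\rho^2)\qquad\text{for all }r\ge1,\ \rho>0.\tag{5}$$

We always have $\log\mathcal N(\mathcal B,\rho)\le mn\log\lceil2/\rho\rceil\le2mn/\rho$. Hence (5) is automatic if $\rho\le1/(mn)$ or $k\ge mn$. Splitting the integral at $1/(mn)$, we obtain on $\mathcal G(V,k)$
$$\int_0^\rho\sqrt{\log\mathcal N(S_V(r),s)}\,ds\le C\sqrt A\,(\rho\sqrt k+r\ell)\qquad(\rho\le2,\ r\ge1).\tag{6}$$

For a unit vector $u\perp V$, let $b_u(\xi)=\max_t|\langle u,Y_t(\xi)\rangle|/w_t$. Fix a small absolute constant $c_1\le1$. We call $u$ *$(V,k)$-regular* if, for all $r\ge1$, all $\xi,\xi'\in S_V(r)$ and all $t$,
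$$\frac{|\langle u,E\Pi_V(Y_t(\xi)-Y_t(\xi'))\rangle|}{w_t}\le c_1\Big(r+\|\xi-\xi'\|_\infty\sqrt{k/\ell}\Big)+2\epsilon\big(b_u(\xi)+b_u(\xi')\big).\tag{7}$$

**Lemma A.1.** *Fix $V$ and a unit vector $u\perp V$, and let $V'=V+\mathbb Ru$. There is an absolute constant $C_2$ such that, for $k\ge C_2\ell$,*
$$\Pr\big(\Omega\cap\mathcal G(V',k)\cap\{u\text{ is not }(V,k)\text{-regular}\}\big)\le e^{-k}.$$

*Proof.* Since $\Pi_V=\Pi_{V'}+uu^T$, we have, for $y=Y_t(\xi)$,
$$\Pi_{V'}\xi_t-\Pi_{V'}E\Pi_{V'}y=\Pi_{V'}\big(\Pi_V\xi_t-\Pi_VE\Pi_Vy\big)+\langle u,y\rangle\,\Pi_{V'}Eu .$$
On $\Omega$, it follows that
$$\xi\in S_V(r)\ \Longrightarrow\ \xi\in S_{V'}\big(r+\epsilon b_u(\xi)\big).\tag{8}$$
Moreover,
$$\langle u,E\Pi_VY_t(\xi)\rangle=\langle u,Eu\rangle\langle u,Y_t(\xi)\rangle+w_tZ_t(\xi),\qquad Z_t(\xi)=\frac{\langle\Sigma u,\Sigma\Pi_{V'}Y_t(\xi)\rangle}{w_t}.\tag{9}$$
On $\Omega$, the first term has absolute value at most $\epsilon w_tb_u(\xi)$.

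The vector $\Sigma u$ is independent of $\Sigma\Pi_{V'}$. Condition on a value of $\Sigma\Pi_{V'}$ for which $\mathcal G(V',k)$ holds and $\|\Sigma\Pi_{V'}\|\le2$; the latter is implied by $\Omega$. The sets $S_{V'}(R)$ are then deterministic. Each $Z_t$ is a Gaussian process whose increments have standard deviation at most $2L\sqrt{m/N}\,\|\xi-\xi'\|_\infty$.

Apply Lemma E.3 and (6) with $x=2k+R^2/\rho^2$, for all $t$ and all powers of two $R\ge1$ and $\rho\le2$. The failure probabilities sum to at most $Cne^{-2k}\le e^{-k}$. Otherwise, for all $R\ge1$ and $\xi,\xi'\in S_{V'}(R)$,
$$|Z_t(\xi)-Z_t(\xi')|\le CL\sqrt{Am/N}\big(\|\xi-\xi'\|_\infty\sqrt k+R\ell\big)\le c_1\big(\|\xi-\xi'\|_\infty\sqrt{k/\ell}+R\big),$$
where the last step uses (4). Take $R=r+\epsilon b_u(\xi)+\epsilon b_u(\xi')$. Then (8) and (9) give (7). ∎

**Lemma A.2.** *For every integer $k\ge1$ and every fixed $V$ with $\dim V\le\log_2k$, we have $\Pr(\Omega\setminus\mathcal G(V,k))\le e^{-k}$.*

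*Proof.* We use downward induction on $k$. The claim holds for $k\ge mn$. Let $k<mn$, so that $\dim V\le2\ell$, and assume the claim for all larger integers.

*Step 1: most sparse directions are regular.* Let $J\subset[m]$ be nonempty, with $j=|J|\ge2\dim V$. Let $\mu_J$ be the uniform distribution on the unit sphere of $\mathbb R^J\cap V^\perp$. This space has dimension at least $j/2$. Put $k_j=2k+\lceil C_2j\ell\rceil$.

Since $\dim V+1\le\log_2k_j$, the induction hypothesis applies to $V+\mathbb Ru$. With Lemma A.1, it gives, for each fixed $u$ on this sphere,
$$\Pr\big(\Omega\cap\{u\text{ is not }(V,k_j)\text{-regular}\}\big)\le2e^{-k_j}.$$
By Fubini's theorem and Markov's inequality, the event that $\Omega$ holds and the irregular directions have $\mu_J$-measure above $1/4$ has probability at most $8e^{-k_j}$. There are at most $m^j$ sets of size $j$. For $C_2$ large, these probabilities therefore sum to at most $e^{-2k}$.

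We also apply the induction hypothesis to $(V,2k)$. Outside a subset of $\Omega$ of probability at most $2e^{-2k}\le e^{-k}$, the event $\mathcal G(V,2k)$ holds and the regular directions have $\mu_J$-measure at least $3/4$ for every $J$. We fix such a $\Sigma\in\Omega$ and prove (5).

*Step 2: small subsets shatter few coordinates.* Let $\mathcal C\subset S_V(r)$ have diameter at most $\rho\le2$. Suppose that, for some $t$, the set $\{\xi_t:\xi\in\mathcal C\}$ shatters a set $J$ as in Step 1 with margin $c\rho$, in the sense of Lemma E.4.

Draw $u$ from $\mu_J$. By Lemma E.2, every $z\in\mathbb R^m$ satisfies
$$\|\langle u,z\rangle\|_{\psi_2}\le C\|z_J\|_2/\sqrt j\le C\|z\|_\infty.\tag{10}$$
Each of the following holds with probability at least $3/4$.

- The vector $u$ is $(V,k_j)$-regular.
- We have $\|u\|_1\ge c\sqrt j$. Indeed, (10) gives $\mathbb E\|u\|_4^4\le C/j$, and Hölder's inequality gives $\|u\|_1\ge\|u\|_4^{-2}$.
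- We have $\epsilon\sup_{\mathcal C}b_u\le\rho\sqrt k+r$. Indeed, by (10), each process $\langle u,Y_s(\cdot)\rangle/w_s$ has increments of norm at most $CL\|\xi-\xi'\|_\infty$, and its value at a fixed point has norm at most $CL$. Lemma E.3 with $x=C\ell$, inequality (6) on $\mathcal G(V,2k)$, and a union bound over $s$ give $\sup_{\mathcal C}b_u\le CL\sqrt A(\rho\sqrt k+r\ell)$. Now use (4).

Fix $u$ with all three properties. Shattering, applied to the signs of $u$ and of $-u$, gives $\xi,\xi'\in\mathcal C$ with $\langle u,\xi_t-\xi_t'\rangle\ge c\rho\sqrt j$. Since $\Pi_Vu=u$, the definition of $S_V(r)$ and (7) yield
$$c\rho\sqrt j\le Cw_t(r+\rho\sqrt k)+Cc_1\rho\sqrt j .$$
For $c_1$ small, the last term is absorbed by the left side. Including the sets with $j<2\dim V$, every shattered set thus has size at most
$$4\ell+Cw_t^2(k+r^2/\rho^2).$$

*Step 3: covering.* A component with $w_t\le\rho/4$ already has diameter at most $\rho/2$. There are at most $16T/\rho^2$ other components. Apply Lemma E.4 to each of them and take the product cover:
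$$\log\mathcal N(\mathcal C,\rho/2)\le CT\ell^2\big(k+\ell r^2/\rho^2\big).$$
Start from $S_V(r)$, which has diameter at most $2$, and refine repeatedly. Any scale $\rho>1/(mn)$ is reached in $O(\ell)$ steps, and the terms $r^2/\rho^2$ form a geometric sum. Hence
$$\log\mathcal N(S_V(r),\rho)\le CT\ell^3(k+r^2/\rho^2).$$
Taking $C_1$ at least this constant proves (5). ∎

*Proof of Theorem 5.1.* Take $V=\{0\}$ and $k=\lceil C_2\ell\rceil$. By the two lemmas, with probability at least $1-\delta/2-2me^{-k}\ge1-\delta$, all coordinate vectors $e_i$ are $(V,k)$-regular. Apply (7) with $r=1$ and $\xi'=0$, and note that $b_{e_i}\le L$. This gives
$$|(EY_t(\xi))_i|\le(Cc_1+2\epsilon L)w_t\le w_t/4.\qquad∎$$

## B Proof of Theorem 5.2

Rescale time so that $1\le d_i\le\kappa$. Put $\beta=1/(2H)$, and write $\hat z(t)=e^{\beta t}z(t)$ for any function $z$.

Let $\Delta_{s,a}=\max_bQ^*_{s,b}-Q^*_{s,a}$ be the action gaps, and define
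$$F^\Delta(x)_i=\gamma\sum_sP(s|i)\max_a(x_{s,a}-\Delta_{s,a}).$$
This map vanishes at $x=0$ and is $\gamma$-Lipschitz in the maximum norm, both in $x$ and in $\Delta$.

We work on the event $\|E\|\le1/2$, which has probability at least $1-\delta/2$. With $x=Q-Q^*$ and $y=K^{-1}x$, equation (2) becomes
$$\dot y=D\big(F^\Delta(y+\zeta)-\zeta-y\big),\tag{11}$$
where $\zeta=Ey$.

**Lemma B.1.** *Suppose that $\dot z=D(g-z)$ on $[0,\tau]$, with $\|g(t)\|_\infty\le\gamma\|z(t)\|_\infty+ae^{-\beta t}$. Then $\|\hat z(t)\|_\infty\le\max(\|z(0)\|_\infty,2Ha)$. If $\|z(0)\|_\infty\le2Ha$, then $\hat z$ is $6\kappa Ha$-Lipschitz in time for the maximum norm.*

*Proof.* Let $Z=\sup_t\|\hat z(t)\|_\infty$. By variation of constants, $|\hat z_i(t)|$ is at most a convex combination of $|z_i(0)|$ and $\frac{d_i}{d_i-\beta}(\gamma Z+a)$. Hence
$$Z\le\max\Big(\|z(0)\|_\infty,\frac{\gamma Z+a}{1-\beta}\Big).$$
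The first claim follows from $1-\beta-\gamma=\beta$. The second follows from $\dot{\hat z}=\beta\hat z+D(\hat g-\hat z)$. ∎

**The case $\kappa>m$.** By Lemma E.1, $\sqrt m\|E\|\le1/(8H)$ with probability at least $1-\delta/2$. On any finite interval, apply Lemma B.1 to $y$ with $a=\sup_t\|\hat y(t)\|_\infty/(4H)$. This gives $\|\hat y(t)\|_\infty\le\|y(0)\|_\infty$, and (3) follows.

We now assume $\kappa\le m$.

**Step 1: a dyadic grid.** Define $\tau$ by $e^{\beta\tau/2}=60H\sqrt m$, and let $J=\lceil\log_2(10^4mH^2)\rceil$. The grid consists of the multiples of $2^{-J}/\kappa$ in $[0,\tau]$. The weight $w_t$ of a grid point is the largest $2^{-i}$, $0\le i\le J$, of which $\kappa t$ is an integer multiple. Define
$$(\mathcal Af)_t=\begin{cases}f(t)&\text{if }w_t=1,\\ f(t)-f(t-w_t/\kappa)&\text{otherwise.}\end{cases}$$
Each grid value of $f$ is a sum of these coefficients, with at most one of each weight.

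Given coefficients $\xi$, let $\mathcal R\xi$ be the right-continuous step function on the grid with $\mathcal A\mathcal R\xi=\xi$. Then $\|\mathcal R\xi(t)\|_\infty\le(J+1)\|\xi\|_\infty$, and $\|\mathcal R\xi(t)\|_\infty\le2$ for $\xi\in\mathcal B$. We add one index $*$, of weight $1$, for the initial condition. This gives $T\le2\kappa\tau+4$.

**Step 2: the response maps.** Dividing a solution by $R>0$ replaces $\Delta$ with $\Delta/R$. Let $\Delta^R$ be $\min(\Delta/R,30H)$, rounded down coordinatewise to a multiple of $e^{-\beta\tau}/(100H\sqrt m)$. Each coordinate is monotone in $R$. Hence $\Delta^R$ takes at most $(2mH)^C$ values as $R$ ranges over $(0,\infty)$.

Fix one of these values. For $\xi\in\mathcal B$, let $v$ solve (11) with gaps $\Delta^R$, input $\zeta(t)=e^{-\beta t}\mathcal R\xi(t)$ and $v(0)=\xi_*$. Define $Y_t(\xi)=(\mathcal A\hat v)_t$ and $Y_*=0$. Then $Y(0)=0$.

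Apply Lemma B.1 to the difference of two such solutions, with $a=2(J+1)\|\xi-\xi'\|_\infty$. It shows that $Y$ satisfies the hypothesis of Theorem 5.1 with $L=12H(J+1)$. We have
$$L^2T\le C\kappa H^3\log^3(3mH),\qquad n\le(2mH)^C.$$
By a union bound, with probability at least $1-\delta/2$, the conclusion of Theorem 5.1 holds for all values of $\Delta^R$.

**Step 3: true trajectories are approximate solutions.** Let $y$ solve (11) with gaps $\Delta/R$, input $\zeta=Ey$ and $\|y(0)\|_2\le1/2$. Put $\xi_*=y(0)$ and $\xi_t=E(\mathcal A\hat y)_t$. We claim that $\xi\in\mathcal B$ implies $\xi\in\frac12\mathcal B$.

Assume $\xi\in\mathcal B$, and let $X=\max(1,\sup_{t\le\tau}\|E\hat y(t)\|_\infty)$. Lemma B.1 with $a=2X$ gives $\|\hat y(t)\|_\infty\le4HX$ and
$$\|E\hat y(t)-\mathcal R\xi(t)\|_\infty\le12HX\sqrt m\,2^{-J}.$$
Thus $X\le2+X/100$, so $X\le3$. The last display is then at most $0.004/(H\sqrt m)$, and $x=y+Ey$ satisfies
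$$\|\hat x(t)\|_\infty\le15H\qquad(t\le\tau).\tag{12}$$
Every state has an action with zero gap. By (12), truncating the gaps at $30H$ therefore does not change $F^{\Delta/R}(x(t))$.

We can now apply Lemma B.1 to $y-v$ with $a=0.02/(H\sqrt m)$, which covers the input error and the rounding of the gaps. For every grid point,
$$\|\xi_t-EY_t(\xi)\|_2\le\sqrt m\,\|(\mathcal A(\hat y-\hat v))_t\|_\infty\le w_t/4 .$$
Also $\|\xi_*-EY_*\|_2\le1/2$. Theorem 5.1 gives $\|\xi_t\|_\infty\le w_t/4+w_t/4$, which proves the claim.

Replace $y(0)$ with $sy(0)$, for $s\in[0,1]$. The resulting $\xi$ is continuous in $s$ and vanishes at $s=0$. By the claim, it never leaves $\frac12\mathcal B$. Hence (12) holds whenever $\|y(0)\|_2\le1/2$.

**Step 4: iteration.** For an arbitrary nonzero solution, take $R=4\|x(0)\|_2$. Then (12) gives
$$\|x(t)\|_\infty\le60He^{-\beta t}\|x(0)\|_2\qquad(t\le\tau).$$
In particular, $\|x(\tau)\|_2\le e^{-\beta\tau/2}\|x(0)\|_2$. Iterating over intervals of length $\tau$ proves (3).

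**Almost sure convergence.** For any $\kappa$, the vectors $\Sigma^T\theta_n$ follow a stochastic approximation with Lipschitz drift $h(Q)=KD(\mathcal TQ-Q)$. The conditional variance of the noise is $O(1+\|Q\|_2^2)$. The limit of $h(Rx)/R$ as $R\to\infty$ is $KD(F^0(x)-x)$. Estimate (3) is invariant under scaling, so it passes to this limiting flow by continuous dependence. Lemma E.5 concludes the proof. ∎

## C Proof of Proposition 5.3

Take a state with a single terminating pair $h$. For $j\le\lfloor(m-1)/3\rfloor$, take a state $s_j$ with two actions: action $1$ leads to the state of $h$, and action $0$ terminates. Also take a state whose single pair $l_j$ leads to $s_j$. Any remaining pairs terminate. Let $\pi(s_j)=1$ exactly when $E_{hl_j}>0$.

Write $P_\pi=P_0+ae_h^T$, where $a$ is the indicator of the pairs $(s_j,1)$. Then $\|P_0\|\le1$, $P_0^2=0$ and $e_h^TP_0=0$. For $z\ge0$, the function
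$$f(z)=\gamma\,e_h^T(zK^{-1}+I-\gamma P_0)^{-1}a$$
is continuous, because the inverted matrix has a positive-definite symmetric part. We have $f(0)=0$. If $f(z)=1$, then $z$ is an eigenvalue of $-K(I-\gamma P_\pi)$. It therefore suffices to show $f(1)>1$.

We use $K^{-1}=I-E+O(\|E\|^2)$ and $(2I-\gamma P_0)^{-1}=\frac12I+\frac\gamma4P_0$ to get
$$f(1)=\frac\gamma4e_h^TEa+\frac{\gamma^2}8\sum_j(E_{hl_j})_++O\big(\|E\|^2\sqrt m\big).$$
Given $\Sigma_h$, the entries $E_{hi}$ with $i\ne h$ are independent centered Gaussians of variance $\|\Sigma_h\|_2^2/N$. With Lemma E.1, we obtain, with probability at least $0.9$,
$$f(1)\ge\frac m{\sqrt N}\Big(c-\frac C{\sqrt m}-C\sqrt{\frac mN}\Big).$$
This exceeds $1$ when the constant in the proposition is large. ∎

## D Proof of Theorem 5.4

We describe an ideal controller, encode it in an MDP, and show that (2) simulates it for all time.

### D.1 Parameters

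Let $\chi$ be a large absolute integer, and let $\nu$ be a large integer depending on $\chi$ and $\eta$. Set
$$q=\big\lceil(N/m)^{1/(\nu-8)}\big\rceil,\quad k=q^\nu,\quad H=q^\chi,\quad p=H^6,\quad g=\Big\lfloor\frac m{2k}\Big\rfloor,\quad\sigma^2=\frac gN,\quad\epsilon=C_0\sqrt{\frac mN}.$$
Taking $C_\eta$ large makes $q$ large. Asymptotic notation refers to $q\to\infty$ and may hide dependence on $\nu$. The exponent in $q^C$ is always absolute: it depends on neither $\chi$ nor $\nu$.

Since $m\ge(N/m)^{1+\eta}$, for large $\nu$ we have
$$g\ge p^2,\qquad k\ge p^2,\qquad\epsilon\le1/p,\qquad k\sigma\asymp\epsilon\sqrt k\asymp q^4 .$$

We specify unnormalized sampling rates, since normalization only rescales time. Let
$$\tau_l=H^{-1}(20q)^{-l},\qquad\omega_l=20/\tau_{l-1},\qquad d_*=H/\tau_\nu .$$
There will be $O(1)$ distinct rates, all in $[1/p,d_*]$. For large $\nu$, this gives $\kappa\le H^8(20q)^\nu\le(N/m)^{1+\eta}$ and $H\le(N/m)^\eta$.

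### D.2 The Ideal Controller

The controller has three kinds of input:

- a scale $M>0$;
- clock vectors $v_1,\dots,v_\nu\in\mathbb R^2$ with $M\le|v_l|\le8M$;
- cell values $c_j=b_jM$, with $b_j\in\{0,1\}$, indexed by $j\in[q]^\nu$.

Divide the plane into $q$ open sectors of angle $2\pi/q$. The *core* of sector $i$ is its middle half, with outer unit normals $n_i$ and $n_i'$. Define
$$A_{l,i}=\big(q\langle n_i,v_l\rangle_++q\langle n_i',v_l\rangle_+-M/2\big)_+,\qquad R=\max_j\Big(\frac{c_j}2-\sum_lA_{l,j_l}\Big),$$
$$Z=(M/4-R_+)_+,\qquad w_j=2M-12Z-12\sum_lA_{l,j_l},\qquad f_l=\tfrac34v_l+v_l^\perp+\tfrac12\operatorname{clip}(v_l).$$
Here $v^\perp$ is $v$ rotated by $\pi/2$, and clip truncates each coordinate to $[-2M,2M]$.

Cell $j$ is *selected* if every $v_l$ lies in the core of sector $j_l$. The controller has two properties.

**(P1)** If $b_j=0$, then $w_j\le-M$.

**(P2)** If $b_j=1$ and $j$ is selected, then the arguments of the outer positive parts in $Z$ and in every $A_{l,j_l}$ are at most $-M/4$.

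To check them, note that $A_{l,i}\ge M/2$ outside sector $i$, since $q\sin(\pi/2q)\ge1$. At most one cell has all clocks in its sectors. Every other cell has $w_j\le-4M$ and contributes at most $0$ to $R$. If the exceptional cell has $b_j=0$, then $R\le0$ and $Z=M/4$, so $w_j\le-M$. If it has $b_j=1$ and is selected, then $R=M/2$ and each $A_{l,j_l}$ has argument $-M/2$.

In the formulas above, we rewrite each clock coordinate $\upsilon$ using
$$\upsilon=(\upsilon+10M)_+-10M,\qquad\operatorname{clip}(\upsilon)=(\upsilon+2M)_+-(\upsilon-2M)_+-2M .$$
Call each resulting expression $(\psi)_+$ a *unit*, and add a unit with $\psi=0$. There are $\Theta(q)$ units. They form a circuit whose depth is bounded by an absolute constant. The variables $\upsilon$, $c_j$ and $R$ now occur directly only with positive coefficients.

### D.3 The MDP

We first define a base MDP with zero rewards. Each pair is specified by its rate and its *target* $\gamma\sum_sP(s|\cdot)V(s)$, where $V(s)$ is the largest action value at $s$. Any nonnegative combination of state values with total weight at most $\gamma$ is a valid target.

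For each unit $\psi$, create two *hubs* $h=(\psi,\pm)$, with sign $s_h=\pm1$ and argument $\psi_h=\psi$. A hub is a state with one terminating action of rate $1/p$, and we denote its value by $x_h$. Let $n_0$ be the number of hubs, and let
$$G=\frac{k\sigma}{n_0\sqrt{2\pi}}\asymp q^3 .$$
We will arrange that $x_h\approx s_hG\big(M-(\psi_h)_+/q^2\big)$. Accordingly, let $[\,\cdot\,]$ denote the substitution
$$\pm M\ \mapsto\ x_{(0,\pm)}/G,\qquad\pm(\psi)_+\ \mapsto\ q^2\big(x_{(0,\pm)}+x_{(\psi,\mp)}\big)/G$$
in a linear expression. It makes all coefficients nonnegative.

Give each cell an independent uniform hub label $h(j)$. We prove the result with probability $1-o(1)$ over labels and features, so some deterministic choice of labels satisfies the theorem.

The remaining states are called *ordinary*.

| State | Action | Target | Rate |
|---|---|---|---|
| coordinate of $v_l$ | single | that coordinate of $[f_l]$ | $\omega_l$ |
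| reader, with value $R$ | one per cell $j$ | $[c_j/2-\sum_lA_{l,j_l}]$ | $d_*$ |
| stage $(j,\nu)$ | write | $[w_j]$ | $d_*$ |
| stage $(j,l)$, $0\le l<\nu$ | in | $\gamma V(j,l+1)$ | $d_*$ |
| stage $(j,l)$, $0\le l\le\nu$ | hold | $\gamma V(j,l)$ | $q/\tau_l$ |
| cell $j$, with value $c_j$ | single | $\gamma V(j,0)$ | $1$ |
| gate $j$ | input | $[\psi_{h(j)}/q^2]$ | $d_*$ |
| gate $j$ | store | $\gamma c_j$ | $d_*$ |
| leaf $j$ | single | $\gamma V(\text{gate }j)$ | $d_*$ |

Every bracketed target has total weight at most $\frac12+O(1/q)\le\gamma$. Write $[w_j]=\sum_h\Gamma_{jh}x_h$ and $\bar\Gamma_h=k^{-1}\sum_j\Gamma_{jh}$. The matrix $\Gamma$ does not depend on the labels, and
$$\sum_h\Gamma_{jh}\le1,\qquad\sum_h\Gamma_{jh}s_hG=2.\tag{13}$$

The actual MDP has one copy of each hub, $g$ copies of each leaf, and $p$ copies of every other ordinary state. A transition to a state goes to a uniformly chosen copy. This uses at most $(\frac12+o(1))m$ pairs. We add isolated terminating pairs to reach $m$, and divide them evenly among the rates.

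### D.4 The Effect of the Features

Let $U$ be the matrix whose column $Ue_o$ is the indicator of the copies of the ordinary pair $o$. Let $B_{hj}$ be the entry of $EU$ in the row of hub $h$ and the column of leaf $j$. The stored bits are
$$b_j=\mathbf 1\{s_{h(j)}B_{h(j)j}>0\}.$$

Consider the solution of (2) with $Q(0)=KUz(0)$. All copies of $o$ have the same target $(\mathcal TQ)_o$. Define $z$ by $\dot z_o=d_o((\mathcal TQ)_o-z_o)$, and put
$$X_h=\sum_jB_{hj}\,z_{\text{leaf }j},\qquad S(t)=\sup_{s\le t}\|z(s)\|_\infty .$$

**Lemma D.1.** *With probability $1-o(1)$, the following hold.*

*(a) For every $z(0)$ and $t$, each of the following holds up to an error $O(q^5H^{-3})\big(S(t)+\int_0^tS\big)$. The value of hub $h$ is $X_h$. The average value of the copies of a non-leaf ordinary state $s$ is $\max_az_{s,a}$.*

*(b) For all hubs $h,h'$, we have $\sum_j|B_{hj}|=O(q^5)$ and, up to errors $O(H^{-2})$,*
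$$\sum_jB_{hj}b_j=s_hG,\qquad\sum_jB_{hj}b_j\Gamma_{jh'}=s_hG\,\bar\Gamma_{h'},\qquad\sum_{j:h(j)=h'}B_{hj}(1-b_j)=-s_hG\,\mathbf 1\{h=h'\}.$$

*Proof.* We may assume $\|E\|\le\epsilon$. Let $y=K^{-1}Q$ and $\zeta=Ey$. The difference $e=y-Uz$ satisfies $\dot e=-D(e+\zeta)$ and $e(0)=0$. Hence $e=-\mathsf L\zeta$, where $\mathsf L$ convolves coordinate $i$ with $d_ie^{-d_it}$. It follows that
$$Q-Uz=\zeta-\mathsf L\zeta,\qquad\zeta=\sum_{r\ge0}(-E\mathsf L)^rEUz.\tag{14}$$

Let $\Lambda_d$ project onto the coordinates of rate $d$. The $r$-th term of the series is a sum of $O(1)^r$ terms $\pm WUz'$, where $W=E\Lambda_{d_1}E\cdots\Lambda_{d_r}E$ and $\|z'\|_\infty\le S(t)$.

Suppose that $i$ is not a copy of $o$. The space $\operatorname{range}(\Lambda_{d_i})\cap(Ue_o)^\perp$ contains $e_i$. It has dimension of order $m$, because of the added pairs. The joint law of $(WUe_o,\|E\|)$ is invariant under rotations of this space. By Lemma E.2 and a union bound, with probability $1-o(1)$,
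$$|(WU)_{io}|\le(r+1)\,q\,\epsilon^{r+1}\|Ue_o\|_2/\sqrt m .$$
This holds for all $r$, all $W$, all $o$, and all such rows $i$ that are hubs or non-leaf ordinary copies. If a non-leaf row $i$ is a copy of $o$, we use $|(WU)_{io}|\le\epsilon^{r+1}\sqrt p$ instead.

Summing over the $O(k)$ columns gives $\sum_j|B_{hj}|=O(q^5)$. It also shows that, in these rows, all terms of $\zeta$ other than the leaf columns with $r=0$ contribute $O(q^5p^{-1/2})S(t)$ in total.

In a hub row, the remaining term is $X_h$. Also $|(\mathsf L\zeta)_h|\le p^{-1}\int_0^t|\zeta_h|$. This proves (a) for hubs.

Now let $\mathcal J$ be any set of $p$ non-leaf ordinary copies of pairs. Apply Lemma E.1 to the span of the leaf columns of $U$ and the vectors $e_i$, $i\in\mathcal J$. With probability at least $1-2e^{-k}$, the compression of $E$ to this span has norm $O(\sqrt{k/N})$. There are $e^{O(p\log q)}$ such sets, so this holds for all of them with probability $1-o(1)$. The remaining term then has average absolute value over $\mathcal J$ at most
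$$O\big(p^{-1/2}\sqrt{k/N}\,\sqrt{kg}\big)S(t)=O(q^4p^{-1/2})S(t).$$
Thus the average of $|\zeta_i|$ over $\mathcal J$ is $O(q^5p^{-1/2})S(t)$. The same holds for $\mathsf L\zeta$, since there are $O(1)$ rates. In each copy of $s$, choose the action that maximizes $|(Q-Uz)_i|$, and let $\mathcal J$ consist of these pairs. Then (14) proves (a).

For (b), condition on the features of the hubs. The pairs $(h(j),B_{\cdot j})$ are then independent and identically distributed. The vector $B_{\cdot j}$ is centered Gaussian with covariance $\sigma^2(K_{hh'})$, and is independent of $h(j)$. Therefore
$$\mathbb E\big[B_{hj}b_j\mathbf 1\{h(j)=h'\}\big]=\frac{s_{h'}\sigma K_{hh'}}{n_0\sqrt{2\pi K_{h'h'}}}=\frac Gk\big(s_h\mathbf 1\{h=h'\}+O(\epsilon)\big).$$
Replacing $b_j$ with $1-b_j$ changes the sign of this expectation. Each of the $O(q^2)$ sums in (b) thus has the stated mean up to $O(q^4\epsilon)$, and has variance $O(k\sigma^2)=O(\epsilon^2)$. Chebyshev's inequality and $\epsilon\le H^{-6}$ conclude the proof. ∎

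### D.5 A Diverging Trajectory

From now on, values of ordinary pairs refer to $z$. All gates with label $h$ will have the same input value, denoted $u_h$. Define
$$O_h=\sum_jB_{hj}b_jc_j,\qquad W_j=\sum_h\Gamma_{jh}O_h,\qquad M=\frac12\sum_h\bar\Gamma_hO_h .$$
*Ideal values* are those computed in Section D.2 from $M(t)$, the clocks $v_l(t)$ and the bits $b_j$.

We initialize as follows.

- Set $c_j=b_j$, so that $M(0)=1+O(H^{-2})$. Set $v_l=(2M(0),0)$.
- Start the input, reader and write actions at the ideal values of their targets.
- Start all other stage actions at $b_jW_j(0)$.
- Start each store action at $c_j$, and each leaf at the value of its gate.

The following inequalities then hold strictly at time $0$:
$$M\le|v_l|\le8M,\quad|u_h|\le\frac M2,\quad\|z\|_\infty\le q^2M,\quad|c_j-b_jM|+|\dot c_j-b_jM|\le\frac M{\sqrt H}.\tag{15}$$
Assume that they hold on $[0,t_1]$. We show that they hold strictly there. By continuity, they then hold for all time.

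By (13), (15) and Lemma D.1(b),
$$\dot M=(1+o(1))M,\qquad W_j=(2+o(1))M,\qquad\dot W_j=(2+o(1))M .$$
In particular, $M$ and $W_j$ increase, and $S+\int S=O(q^2M)$. By Lemma D.1(a), $z$ follows the tabular dynamics of the base MDP, with hub values $X_h$ and errors $O(M/H^2)$ in the targets.

**Step 1: the hubs amplify.** Let $a_h\ge0$ solve $\dot a_h=d_*((u_h)_+-a_h)$, with $a_h(0)=u_h(0)_+$. Let $\bar c(t)$ be the largest value of $|c_j|$ up to time $t$ among cells with $b_j=0$.

If $b_j=1$, the store action is greedy at gate $j$, and the leaf equals $c_j+O(M/H)$. If $b_j=0$, the leaf equals $a_{h(j)}+O(M/H+\bar c)$. Lemma D.1(b) gives
$$X_h=O_h-s_hGa_h+O\big(q^5(M/H+\bar c)\big).\tag{16}$$
With (15), this implies $X_h=s_hG(M-a_h)+O(q^5M/\sqrt H)$.

**Step 2: the controller and the clocks work.** Ideal values change at speed at most $q^C\omega_\nu M$, and $\omega_\nu/d_*\le1/H$. A filter of rate $d_*$ that starts at an ideal value therefore adds an error of at most $q^CM/H$ to the error in its target.

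We proceed through the boundedly many layers of the circuit, using Step 1 at each. All input, reader and write actions, and all clock targets, are within $q^CM/\sqrt H$ of their ideal values. We choose $\chi$ so that this is at most $M/q^3$. In particular, $|u_h|=O(M/q)$.

The clocks satisfy
$$\dot v_l=\omega_l\big(v_l^\perp-\tfrac14v_l+\tfrac12\operatorname{clip}(v_l)+o(M)\big).$$
At $|v_l|=\frac32M$, the radial velocity is $(\frac38+o(1))\omega_lM$, which exceeds $\frac32\dot M$. At $|v_l|=7M$, it is at most $(\sqrt2-\frac74+o(1))\omega_lM<0$. Hence $\frac32M\le|v_l|\le7M$.

The angular speed lies in $[\omega_l/3,2\omega_l]$. Every interval of length $\tau_{l-1}$ thus contains a complete passage of $v_l$ through any given core, and this passage lasts at least $1/(q\omega_l)=\tau_l$. By nesting these intervals, every window of length $\tau_0$ contains, for each cell, an interval of length $\tau_\nu$ on which that cell is selected.

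**Step 3: zero bits stay zero.** Let $b_j=0$. By (P1) and Step 2, its write action is negative. A hold value $z_o$ satisfies
$$\dot z_o=d_o\big(\gamma\max(\iota,z_o)-z_o+O(M/H^2)\big),\tag{17}$$
where $\iota$ is the value of the other action at that stage. If $\iota\le O(M/H)$, comparison gives $|z_o|=O(M/H)$. By induction down the stages, $|c_j|+|\dot c_j|=O(M/H)$. The error in (16) is therefore $O(q^5M/H)$.

**Step 4: one bits are refreshed.** Write $\approx$ for equality up to $O(q^CM/H)$. Let $b_j=1$. The hubs of the unit $\psi=0$ have $a_h=0$. By (16), the write target of cell $j$ is
$$\approx W_j-12q^2\sum_ha_h,$$
where the sum runs over the positive hubs of $Z$ and of the $A_{l,j_l}$.

This is at most $W_j+O(q^CM/H)$. Since $W_j$ and $M$ increase, the same upper bound holds for the write action and, by (17), for all stage values.

While $j$ is selected, (P2) and Step 2 give $u_h<0$ for the hubs in the sum. The corresponding $a_h$ then decay at rate $d_*=H/\tau_\nu$. Hence the write action is $\approx W_j$ on the second half of each selection interval.

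Suppose that the action $\iota$ of stage $l$ is $\approx W_j$ on an interval of length $\tau_l/2$. The hold action has rate $q/\tau_l$ and, by (17), is always at least $-M$. It is therefore $\approx W_j$ at the end of the interval, since $e^{-q/2}\le1/H$. Over the next $\tau_{l-1}$ units of time, (17) shows that it loses at most
$$O\big((q/\tau_l)\,\tau_{l-1}M/H\big)=O(q^2M/H),$$
while $W_j$ changes by $O(qM/H)$. If $l\ge1$, the in action of stage $l-1$ is then $\approx W_j$ on the second half of this period.

We iterate from $l=\nu$ to $l=0$; the errors only add. Within time $2\tau_0$ after each selection interval, $V(j,0)\approx W_j$, and this persists for time $\tau_{-1}=20q\tau_0$. Selections occur in every window of length $\tau_0$, and the initialization covers the first period. Thus $V(j,0)\approx W_j$ throughout, and
$$\dot c_j\approx W_j-c_j .$$

**Step 5: closing the loop.** By Lemma D.1(b) and (13),
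$$\dot O_h\approx2s_hGM-O_h,\qquad\dot M\approx M .$$
Hence $\frac d{dt}(O_h-s_hGM)\approx-(O_h-s_hGM)$. The initial value is $\approx0$ and $M$ increases, so $O_h\approx s_hGM$. By (13), $W_j\approx2M$.

For $b_j=1$ we now have $\frac d{dt}(c_j-M)\approx-(c_j-M)$. Therefore $c_j\approx M$ and $\dot c_j\approx M$. For large $\chi$, the error $O(q^CM/H)$ is $o(M/\sqrt H)$. The preceding steps also give $\|z\|_\infty=O(qM)$. All inequalities in (15) are thus strict.

Consequently (15) holds for all time, and $M(t)\ge M(0)e^{t/2}$. Lemma D.1(a), applied to a clock, gives $\|Q(t)\|_\infty\ge M(t)/2$. ∎

## E Intermediary Lemmas

**Lemma E.1** (Vershynin, 2018, Theorem 4.6.1). *Let $F$ be a fixed subspace of dimension $k$, and let $k+x\le N$. With probability at least $1-2e^{-x}$, the compression of $E$ to $F$ has norm at most $C\sqrt{(k+x)/N}$.*

**Lemma E.2** (Vershynin, 2018, Theorem 3.4.6). *If $u$ is uniform on the unit sphere of a subspace of dimension $k$, then $\|\langle u,z\rangle\|_{\psi_2}\le C\|z\|_2/\sqrt k$ for every $z$.*

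**Lemma E.3 (Dudley's Inequality).** *Let $Z$ be a continuous process on a bounded subset $S$ of a finite-dimensional normed space, with $\|Z(\xi)-Z(\xi')\|_{\psi_2}\le\lambda\|\xi-\xi'\|$. With probability at least $1-2e^{-x}$,*
$$\sup_{\|\xi-\xi'\|\le\rho}|Z(\xi)-Z(\xi')|\le C\lambda\Big(\int_0^\rho\sqrt{\log\mathcal N(S,s)}\,ds+\rho\sqrt x\Big).$$

For $\rho\ge\operatorname{diam}S$, this is Theorem 8.1.6 of Vershynin (2018). In general, apply that case to the $\rho$-neighborhoods of the sets in a $\rho$-cover, with $x+\log\mathcal N(S,\rho)$ in place of $x$.

**Lemma E.4** (Alon et al., 1997; Anthony & Bartlett, 1999, Theorem 12.8). *Say that $F\subset\mathbb R^m$ shatters $J\subset[m]$ with margin $\alpha$ if there is $\zeta\in\mathbb R^J$ such that, for every $\sigma\in\{\pm1\}^J$, some $f\in F$ has $\sigma_i(f_i-\zeta_i)\ge\alpha$ for all $i\in J$. Suppose that $F$ lies in a cube of side $\rho$ and shatters no set of more than $k$ coordinates with margin $c\rho$. Then, in the maximum norm,*
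$$\log\mathcal N(F,\rho/2)\le C(k+1)\log^2(3m).$$

**Lemma E.5** (Borkar & Meyn, 2000, Theorems 2.1 and 2.2). *Let $X_{n+1}=X_n+\alpha_n(h(X_n)+M_{n+1})$, with step sizes as in Section 4 and $h$ Lipschitz. Let $M_{n+1}$ be martingale differences with conditional second moments $O(1+\|X_n\|_2^2)$. Suppose that $h_\infty(x)=\lim_{R\to\infty}h(Rx)/R$ exists and that $0$ is asymptotically stable for $\dot x=h_\infty(x)$. If $x^*$ is globally asymptotically stable for $\dot x=h(x)$, then $X_n\to x^*$ almost surely.*
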